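# Exact MAP estimates yield deep equilibrium kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep equilibrium kernel (DEKer) is a limiting inner product between implicitly defined features. Tsuchida & Ong (2023a) derived one for exponential family PCA by running stochastic gradient descent with a fresh random basis at every step. We determine the kernel of the estimator itself, that is, of the global minimiser of the possibly non-convex posterior objective for one fixed basis. We let the feature dimension $m$ and the data dimension $d$ satisfy $m\to\infty$ and $d/m\to\infty$. We assume a Gaussian basis that is independent of i.i.d. sub-Gaussian data, a score of at most linear growth, and an isotropic prior under which the norm of the estimate has a positive limit. For two inputs whose data are not affinely dependent, the inner product of the estimates converges to a fixed point of the DEKer update. The regularisation constant in the update is replaced by a number obtained from a one-dimensional convex variational problem. No convexity, uniqueness or replica symmetry is assumed of the objective. For the ReLU model of Tsuchida & Ong with any centred isotropic Gaussian prior, the kernel is explicit, jumps on the diagonal, and lies exactly at the edge of chaos. The main tool is a new theorem on the overlap between near-maximisers of two correlated spherical spin glasses with arbitrary mixtures.

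## 1 Introduction

An implicit layer defines its output as the solution of a problem, such as a fixed point equation (Bai et al., 2019) or maximum a posteriori (MAP) estimation (Tsuchida & Ong, 2023b). Wide explicit networks are described by kernels, so it is natural to ask which kernel describes a wide layer that solves an estimation problem.

Tsuchida & Ong (2023a) give an answer for a particular algorithm. They apply stochastic gradient descent (SGD) to the latent variable of an exponential family PCA model, and redraw the basis at each step. When $m\gg d$, inner products between iterates follow a deterministic recursion resembling that of a deep network. Their aim is to ground deep kernels in statistical estimation. However, the objective that SGD descends is an average over the basis. It is rotation invariant, so its minimisers do not determine any inner product between distinct inputs. The kernel comes from the sampling noise.

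The estimator associated with the model uses a single basis and minimises the posterior objective exactly. Its kernel is harder to find. The objective need not be convex, it can have many distant near-minimisers, and the minimiser depends on the basis in a way that no finite recursion describes.

### 1.1 Contribution: the kernel of the global minimiser

We work in the dimension reduction regime $d\gg m\gg1$, under Assumptions 1–4 of § 3.1.

- **The MAP kernel is a DEKer** (Theorem 3). Off the diagonal, it is a fixed point of the update that Tsuchida & Ong found for SGD, with the same activations. Each input carries an effective regularisation constant.
- **The edge of chaos decides what happens on the diagonal** (Theorem 4, for a non-zero linear component). If the associated network is ordered, the diagonal obeys the update too. If it is chaotic, the effective constant is strictly smaller than the diagonal equation would require, and the kernel acquires a white noise term.
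- **Two consequences.** In the ordered case, and with a spherical prior, the SGD kernel is the kernel of an exact estimator (Corollary 5). For the ReLU model, the MAP kernel is exactly critical for every strength of the Gaussian prior (Corollary 6).

These results rest on Theorem 7, which concerns Gaussian fields and may be useful elsewhere.

## 2 Background

### 2.1 Notation

We write $\mathbb S$ for the unit sphere in $\mathbb R^m$ and $Z$ for a standard Gaussian variable. "With high probability" (w.h.p.) means with probability tending to one. All choices of maximisers and nets are made measurably. Appendix A lists the main symbols.

### 2.2 Exponential families and the DEKer update

Consider an exponential family with log partition function $A$, sufficient statistic $T$ and canonical parameter $R(z)$. Let $y$ be the value of the sufficient statistic. Up to a term that does not depend on $z$, the negative log likelihood is

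$$\ell(z;y)=A(R(z))-yR(z),\qquad \ell'(z;y)=\sigma(z)-y\rho(z),$$

where $\rho=R'$ and $\sigma=(A\circ R)'$. We choose that term so that $\ell(0;y)=0$.

An input $X_i$ is mapped to data $\Gamma(X_i)$ with $d$ coordinates. Let $Y_i$ be the sufficient statistic of one coordinate, and put $\mu_i=\mathbb EY_i$ and $C_{ij}=\mathbb EY_iY_j$. For $(\chi_1,\chi_2)\sim\mathcal N(0,\mathsf\Phi)$ independent of the data, define

$$G_{ij}(\Phi_{ii},\Phi_{jj},\Phi_{ij})=\mathbb E\big[\ell'(\chi_i;Y_i)\ell'(\chi_j;Y_j)\big]=C_{ij}\kappa_{\rho,\rho}-\mu_i\kappa_{\rho,\sigma}-\mu_j\kappa_{\sigma,\rho}+\kappa_{\sigma,\sigma},\tag{1}$$

where $\kappa_{f,g}=\mathbb Ef(\chi_i)g(\chi_j)$. The SGD recursion of Tsuchida & Ong (2023a, Theorem 4) is $\Phi_{ij}\mapsto G_{ij}/\lambda^2$, for a regularisation constant $\lambda$. They call its limit the ℓDEKer.

### 2.3 Spherical spin glasses

A *mixture* is a series $\xi(s)=\sum_{p\ge1}\xi_ps^p$ with $\xi_p\ge0$ and $\xi'(1)<\infty$. We allow $\xi''(1)=\infty$. The *field* with mixture $\xi$ is the centred Gaussian process on the unit ball with $\mathbb EH(x)H(x')=\xi(x^\top x')/m$. It can be written as

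$$H(x)=m^{-1/2}\sum_p\sqrt{\xi_p}\,\langle J_p,x^{\otimes p}\rangle,$$

where the tensors $J_p$ have independent standard Gaussian entries.

Let $\mathcal C$ be the set of positive, concave, non-increasing functions on $[0,1)$, and put

$$\mathcal P_\xi(\Lambda)=\frac12\Big[\xi'(0)\Lambda(0)+\int_0^1\Big(\xi''(s)\Lambda(s)+\frac1{\Lambda(s)}\Big)ds\Big],\qquad e(\xi)=\inf_{\mathcal C}\mathcal P_\xi.\tag{2}$$

**Theorem 1** (Chen & Sen, 2017, Theorem 1; see also Jagannath & Tobasco, 2017). *For a polynomial mixture, $\mathbb E\max_{\mathbb S}H\to e(\xi)$.*

Chen & Sen write $\Lambda(s)=L-\int_0^s\alpha$ and treat $\xi'(0)$ as a squared external field. Lemma 8 extends the formula to all mixtures, and shows that (2) has a unique minimiser when $\xi\neq0$.

**Definition 2.** For a mixture $\xi\ne0$ with minimiser $\Lambda$, set $\tau(\xi)=\Lambda(0)$. Let $q(\xi)$ be the least solution in $[0,1]$ of $q=\tau(\xi)^2\xi'(q)$.

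The existence of $q(\xi)$ is part of Theorem 7.

### 2.4 Related work

Kernels of equilibrium layers with unstructured random weights are derived by Feng & Kolter (2023) and Gao et al. (2023). Those layers do not minimise an objective. For convex objectives, Loureiro et al. (2022) compute correlations between estimators when $d/m$ is fixed.

For non-convex objectives with $d/m$ fixed, Vilucchio et al. (2025) characterise the minimum under weak convexity and a replicon stability condition. Montanari & Saeed (2026) characterise local minima of smooth losses under a trivialisation condition. Outside these phases, Montanari & Zhou (2026) study algorithmic thresholds, and OpenAI (2026) obtain the free energy of the spherical perceptron. These works concern a single objective, whereas a kernel compares the minimisers of two.

The closest result to Theorem 7 is the disorder chaos theorem of Chen & Sen (2017), which follows Chen et al. (2015). It treats two correlated copies of one even mixture, and our fixed point equation reduces to theirs in that case. Other approaches to chaos are due to Chen & Panchenko (2013) and Eldan (2020). Here we need odd terms, two different mixtures, degree-dependent correlations of either sign, and uniformity over near-maximisers. We know of no earlier result in this generality.

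Our proof borrows the uniform concentration method of Subag (2024), which Huang & Sellke (2023) applied to correlated fields. The passage to Gaussian fields uses Lindeberg's method, as in Chatterjee (2005).

## 3 Main results

### 3.1 Setup

Let $\mathsf V\in\mathbb R^{d\times m}$ have i.i.d. standard Gaussian entries and rows $V_a^\top$. The same $\mathsf V$ is used for all inputs. For $i=1,2$, let $y_{ia}$ be the sufficient statistic of coordinate $a$ of $\Gamma(X_i)$. The normalised negative log posterior is

$$L_i(\phi)=\Omega_i(\|\phi\|)+\frac1d\sum_{a=1}^d\ell(V_a^\top\phi;y_{ia}).\tag{3}$$

The penalty $\Omega_i$ comes from an isotropic prior. It may depend on $m$ and $d$, and may take the value $+\infty$. The feature $\psi_i$ is any global minimiser of (3), or more generally any vector with $L_i(\psi_i)\le\inf L_i+o_{\mathbb P}(\sqrt{m/d})$.

**Assumption 1.** $m\to\infty$ and $d/m\to\infty$, at any rates.

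**Assumption 2.** The pairs $(y_{1a},y_{2a})$ are i.i.d. copies of a fixed sub-Gaussian pair $(Y_1,Y_2)$ with non-singular covariance matrix. They are independent of $\mathsf V$.

**Assumption 3.** $R$ and $A\circ R$ are locally Lipschitz, and $R$ is not constant. For some $K$, $|\rho(z)|\le K$ and $|\sigma(z)|\le K(1+|z|)$ almost everywhere.

**Assumption 4.** $\|\psi_i\|\to r_i\in(0,\infty)$ in probability.

Assumption 4 is immediate for a uniform prior on a sphere. For a Gaussian prior, Lemma 14 reduces it to a scalar minimisation.

Let $\ell_{i,p}=\mathbb E_Z[\ell(r_iZ;Y_i)\mathrm{He}_p(Z)]$, where $\mathrm{He}_p$ are the orthonormal Hermite polynomials. Define

$$\xi_{ij}(s)=\sum_{p\ge1}\mathbb E[\ell_{i,p}\ell_{j,p}]\,s^p,\qquad\text{so that}\qquad\xi_{ij}'(s)=r_ir_j\,G_{ij}(r_i^2,r_j^2,r_ir_js).\tag{4}$$

Each $\xi_{ii}$ is a mixture. Put

$$\tau_i=\tau(\xi_{ii}),\qquad q_i=q(\xi_{ii}),\qquad\lambda_i=\frac1{r_i^2\tau_i}.$$

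These numbers depend on the input $X_i$ alone.

### 3.2 The kernel of the MAP estimate

**Theorem 3.** *Suppose Assumptions 1–4 hold. Then $\psi_1^\top\psi_2\to\Psi_{12}$ in probability, where $\Psi_{12}$ is the unique solution of*

$$\Psi_{12}=\frac1{\lambda_1\lambda_2}\,G_{12}(r_1^2,r_2^2,\Psi_{12}),\qquad|\Psi_{12}|\le r_1r_2\sqrt{q_1q_2}.\tag{5}$$

*Fixed point iteration converges to $\Psi_{12}$ from every point of this interval.*

The result applies entry by entry to the Gram matrix of finitely many inputs. That matrix can be read as follows. Define smoothed activations

$$\bar\ell_i'(z;y)=\mathbb E\,\ell'\big(z+r_i\sqrt{1-q_i}\,Z;y\big),$$

and let $\mathsf\Psi^\circ$ have diagonal entries $q_ir_i^2$ and off-diagonal entry $\Psi_{12}$. By (5) and Definition 2,

$$\Psi^\circ_{ij}=\frac1{\lambda_i\lambda_j}\,\mathbb E_{\chi\sim\mathcal N(0,\mathsf\Psi^\circ)}\big[\bar\ell_i'(\chi_i;Y_i)\,\bar\ell_j'(\chi_j;Y_j)\big]\qquad\text{for all }i,j.$$

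The limiting Gram matrix is therefore a deep equilibrium kernel $\mathsf\Psi^\circ$ plus the white noise term $\operatorname{diag}\big((1-q_i)r_i^2\big)$.

### 3.3 Order, chaos and criticality

Fix one input and drop its index. A network with activation $\ell'$, normalised to preserve the variance $r^2$, maps a correlation $s$ to $\xi'(s)/\xi'(1)$. Following Poole et al. (2016), we classify it by the slope of this map at $1$. We call it *ordered* if $\xi''(1)\le\xi'(1)$, and *chaotic* otherwise.

**Theorem 4.** *Suppose $\xi'(0)>0$, and put $\bar\lambda^2=G(r^2,r^2,r^2)/r^2$.*

**(4A)** *In the ordered case, $q=1$ and $\lambda=\bar\lambda$.*

**(4B)** *In the chaotic case, $q<1$ and $\lambda<\bar\lambda$.*

**(4C)** *In the chaotic case, $s\xi''(s)=\xi'(s)$ has a unique solution $\tilde q\in(0,1)$. If $(\xi'')^{-1/2}$ is concave on $[\tilde q,1)$, then $q=\tilde q$ and $\tau^2\xi''(q)=1$.*

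In case (4C), the update has slope exactly one at the fixed point $q$. Exact minimisation tunes the kernel to the edge of chaos.

**Corollary 5.** *Suppose Assumptions 1–3 hold. Let $r_i>0$ solve the diagonal equation $r_i^2=G_{ii}(r_i^2,r_i^2,r_i^2)/\lambda^2$ of the SGD recursion, and let the prior for $X_i$ be uniform on the sphere of radius $r_i$. Suppose both inputs are ordered and $\xi_{ii}'(0)>0$. Then the Gram matrix of the MAP estimates converges in probability to the unique fixed point of the SGD recursion with this diagonal.*

This follows at once from Theorem 3 and (4A). The same kernel thus arises from SGD noise when $m\gg d$ and from exact estimation when $d\gg m$.

### 3.4 The ReLU model

Tsuchida & Ong (2023a, Appendix G.2.5) favour in practice a Gaussian likelihood with $R=\mathrm{ReLU}$ and data $Y_i=\mu_v\mathrm{ReLU}(Q^\top X_i)$, where $Q$ is a standard Gaussian vector. We take $\mu_v>0$ and $\Omega_i(r)=\lambda_0r^2/2$. Put $\beta=\lambda_0+\frac12$ and

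$$f(s)=\pi\beta^2(\pi-\arccos s)-\beta(1+s)+\frac{\sqrt{1-s^2}+s(\pi-\arccos s)}{2\pi}.$$

**Corollary 6.** *Suppose Assumption 1 holds and $\lambda_0>0$. Let $X_1,X_2$ be non-zero and not positive multiples of each other. Then Theorem 3 applies to the ReLU model with*

$$r_i=\frac{\mu_v\|X_i\|}{2\pi\beta},\qquad q_1=q_2=q,\qquad\lambda_1^2=\lambda_2^2=f'(q),$$

*where $q\in(0,1)$ is the unique solution of $qf'(q)=f(q)$. Both inputs fall under case (4C).*

### 3.5 Overlap of two spin glasses

**Theorem 7.** *Let $H_1,H_2$ be jointly Gaussian fields with $\mathbb EH_i(x)H_j(x')=\xi_{ij}(x^\top x')/m$. Assume that $\xi_{11},\xi_{22}$ are non-zero mixtures, and that the coefficient matrices $(\xi_{ij,p})_{i,j}$ are positive semidefinite. Assume also that*

$$\xi_{11,p}>\xi_{12,p}^2/\xi_{22,p}\quad\text{for at least one }p\qquad(\text{with }0/0=0).\tag{6}$$

*Put $\tau_i=\tau(\xi_{ii})$. Then $q_i=q(\xi_{ii})$ exists. The map $s\mapsto\tau_1\tau_2\xi_{12}'(s)$ has a unique fixed point $c$ in $[-\sqrt{q_1q_2},\sqrt{q_1q_2}]$, and $c$ attracts this interval. For every $\eta>0$,*

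$$\limsup_{m\to\infty}\ \mathbb E\sup_{\substack{n_1,n_2\in\mathbb S\\|n_1^\top n_2-c|\ge\eta}}\big(H_1(n_1)+H_2(n_2)\big)<e(\xi_{11})+e(\xi_{22}).\tag{7}$$

Condition (6) says only that $H_1$ is not determined by $H_2$.

## 4 Conclusion

Under Assumptions 1–4, exact MAP estimation in exponential family PCA has a deterministic kernel, and that kernel solves a deep equilibrium equation. It can be computed from one-dimensional problems, even though we give no efficient way to compute the features themselves. Our results are asymptotic and concern an untrained basis. They do not cover a fixed ratio $d/m$, or estimates whose norm tends to zero.

## A Table of notations

| Symbol | Description |
|---|---|
| $\psi_i$, $r_i$ | MAP feature of input $X_i$, and its limiting norm |
| $G_{ij}$ | DEKer update without its constant, as in (1) |
| $\xi$, $H$ | Mixture and Gaussian field |
| $e(\xi)$, $\Lambda$ | Minimum and minimiser of (2) |
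| $\tau$, $q$ | $\Lambda(0)$, and the least fixed point of $\tau^2\xi'$ |
| $\lambda_i$ | Effective regularisation constant $1/(r_i^2\tau_i)$ |
| $\zeta$, $H^0$ | Mixture and field shared between copies |
| $\mathcal T$ | Power series solution of the fixed point equation (13) |

## B Tools for concentration inequalities

We use the following standard facts (Boucheron et al., 2013; Vershynin, 2018).

**Borell–TIS inequality.** If a bounded centred Gaussian process has variances at most $v$, then its supremum deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2v}$.

**Sudakov's inequality.** If $\mathcal N\subset\mathbb R^m$ is $\delta$-separated and $g\sim\mathcal N(0,\mathsf I/m)$, then $\delta\sqrt{\log|\mathcal N|/m}\le C\,\mathbb E\max_{x\in\mathcal N}g^\top x$.

**Continuity of fields.** On the unit ball, $\|x^{\otimes p}-x'^{\otimes p}\|^2\le\min(p\|x-x'\|,2)^2\le2p\|x-x'\|$. Dudley's entropy bound therefore gives

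$$\mathbb E\sup_{\|x-x'\|\le\delta}|H(x)-H(x')|\le\sqrt{\xi'(1)}\,\mathrm{osc}(\delta),\tag{8}$$

where $\mathrm{osc}$ is a universal bounded function that tends to $0$ with $\delta$. By Borell–TIS, the supremum in (8) is at most the same bound plus $o_{\mathbb P}(1)$.

**Lemma 8.** *Theorem 1 holds for every mixture. If $\xi\neq0$, then $\mathcal P_\xi$ has a unique minimiser in $\mathcal C$.*

*Proof.* The case $\xi=0$ is trivial. Concavity gives $\Lambda(s)\ge(1-s)\Lambda(0)$, so $\mathcal P_\xi(\Lambda)\ge\Lambda(0)\xi(1)/2$. Minimising sequences are thus bounded. Helly's theorem and Fatou's lemma give a minimiser, and strict convexity makes it unique.

Let $\xi^P$ be the truncation of $\xi$ at degree $P$, and put $\epsilon_P=(\xi-\xi^P)'(1)$. Then $0\le\mathcal P_\xi(\Lambda)-\mathcal P_{\xi^P}(\Lambda)\le\Lambda(0)\epsilon_P/2$. Together with the bound on $\Lambda(0)$, this gives $e(\xi^P)\to e(\xi)$. By (8), truncation changes the expected maximum by $O(\sqrt{\epsilon_P})$, uniformly in $m$. ∎

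By rescaling, a field with mixture $\zeta$ on a sphere of squared radius $u$ has limiting expected maximum

$$\inf_{\Lambda_1}\ \frac12\Big[\zeta'(0)\Lambda_1(0)+\int_0^u\Big(\zeta''\Lambda_1+\frac1{\Lambda_1}\Big)\Big].\tag{9}$$

The infimum is over positive, concave, non-increasing functions on $[0,u)$.

## C Analysis

The proof has three stages.

1. We split a field into a shared part and a private part, and take many copies of the private part. The average of their near-maximisers must nearly maximise the shared part on one particular sphere (Lemmas 9–11).
2. When the shared part is small, it has essentially one near-maximiser. This determines the overlap for small correlations. Analytic continuation then determines each Wiener chaos component of the overlap (Lemma 12), and Theorem 7 follows.
3. We replace the fluctuations of (3) by Gaussian fields (Lemma 13).

Multiplying a field by $b>0$ divides its $\tau$ by $b$. In C.1 and C.2 we therefore **normalise each full field so that $\tau=1$**. A *selection* for $H$ is a sequence of random unit vectors $n$ with $\max_{\mathbb S}H-H(n)\to0$ in probability.

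### C.1 Copies with a shared part

Let $\xi$, $\zeta$ and $\xi-\zeta\neq0$ be mixtures. Let $\Lambda$ minimise $\mathcal P_\xi$, extended continuously to $[0,1]$. Let $H^0$ have mixture $\zeta$, and let $H_1',H_2',\dots$ be independent fields with mixture $\xi-\zeta$. Put $H^j=H^0+H'_j$.

For $u\in[0,1]$, let $I(u)$ denote the quantity (9), with $I(0)=0$. Define

$$B(u)=\frac12\Big[(\xi-\zeta)'(u)\Lambda(u)+\int_u^1\Big(\xi''\Lambda+\frac1\Lambda\Big)\Big].$$

The function $B$ is continuous, and so is $I$, by (8).

**Lemma 9.** *For every $\eta>0$ there are $k\in\mathbb N$ and $\delta>0$ for which the following holds w.h.p. Let $u\in[0,1]$, and let $n_1,\dots,n_k\in\mathbb S$ satisfy $|n_j^\top n_l-u|\le\delta$ for all $j\ne l$. Then their mean $\bar x$ satisfies*

$$\big|\|\bar x\|^2-u\big|\le\eta,\qquad\frac1k\sum_{j=1}^kH^j(n_j)\le H^0(\bar x)+B(u)+\eta.\tag{10}$$

*Proof.* Fix $u<1$ and $v\in\mathbb S$, and put $x=\sqrt u\,v$. First consider *exact configurations* $n_j=x+z_j$, in which $v,z_1,\dots,z_k$ are orthogonal and $\|z_j\|^2=1-u$. Put

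$$S(z)=\frac1k\sum_{j=1}^k\big[H^j(x+z_j)-H^0(x)\big].$$

Expand the tensors by their degree in $z\perp v$. This gives

$$H^j(x+z)-H^0(x)=H_j'(x)+g^\top z+\tilde H_j(z).$$

Here $g^\top z$ is the linear part of $H^0(x+z)$, so $g$ is common to all $j$ and $\mathbb E\|g\|\le\sqrt{\zeta'(1)}$. The field $\tilde H_j$ has mixture $\xi(u+s)-\xi(u)-\zeta'(u)s$.

Apply (9) to $\tilde H_j$, with squared radius $1-u$ and test function $\Lambda(u+\cdot)$. Its expected maximum is at most $B(u)+o(1)$. Since $\|k^{-1}\sum_jz_j\|\le k^{-1/2}$, we obtain

$$\mathbb E\sup_zS(z)\le B(u)+\sqrt{\zeta'(1)/k}+o(1).$$

The summands of $S(z)$ are uncorrelated, because $n_j^\top n_l=n_j^\top x=\|x\|^2=u$. Hence $\operatorname{Var}S(z)\le\xi(1)/(km)$. For large $k$ and $m$, Borell–TIS yields

$$\mathbb P\big(\sup_zS(z)>B(u)+\eta/4\big)\le2e^{-ckm},$$

where $c>0$ depends only on $\eta$ and $\xi$.

Choose $\delta_1$ so that the bound in (8) at $\delta_1$ is a small multiple of $\eta$. Take a $\delta_1$-net of $\mathbb S$ with at most $(3/\delta_1)^m$ points, and increase $k$ until $ck>\log(3/\delta_1)+1$. A union bound controls $\sup_zS(z)$ for every $v$ in the net. Any other $v$ is carried to a net point by a rotation within $\delta_1$ of the identity. By (8), w.h.p. $S(z)\le B(u)+\eta/2$ for all exact configurations. The choice of $k$ does not depend on $u$, so this holds simultaneously on any fixed finite grid of values of $u$.

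Now take $n_1,\dots,n_k$ as in the statement, and round $u$ to a grid in $[0,1)$ of mesh $\delta$. Their Gram matrix is within $2k\delta$ of $(1-u)\mathsf I+u\mathbf1\mathbf1^\top$ in operator norm. By the polar decomposition and the Hölder continuity of the matrix square root, each $n_j$ is within $\sqrt{2k\delta}$ of the corresponding vector of an exact configuration. The centre $x$ of that configuration satisfies $\|\bar x-x\|\le\sqrt{2k\delta}+k^{-1/2}$. With $k$ large and then $\delta$ small, (10) follows from (8) and the continuity of $B$. ∎

**Lemma 10.** *For all $u\in[0,1]$, $I(u)+B(u)\le e(\xi)$. Equality can hold only if $u$ is the least fixed point of $\zeta'$ in $[0,1]$.*

*Proof.* At $u=0$ the left side equals $e(\xi)-\zeta'(0)/2$, and the claim is clear. Let $u>0$. Taking $\Lambda_1=\Lambda$ in (9) and integrating by parts gives

$$I(u)+B(u)\le e(\xi)-\frac12\int_0^u(\xi-\zeta)'(s)\,|\Lambda'(s)|\,ds.\tag{11}$$

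We have $(\xi-\zeta)'>0$ on $(0,1]$. Equality with $e(\xi)$ therefore forces $\Lambda\equiv1$ on $[0,u]$, and forces the constant $1$ to be optimal in (9).

A constant $\Lambda_1\equiv t$ gives the value $\frac12(t\zeta'(u)+u/t)$. Optimality of $t=1$ means that $\zeta'(u)=u$. Next take $\Lambda_1(s)=1-\epsilon(s-s_0)_+$ and let $\epsilon\downarrow0$. Optimality requires

$$\int_{s_0}^u(\zeta''(s)-1)(s-s_0)\,ds\le0\qquad\text{for all }s_0\in(0,u),\tag{12}$$

and hence $\zeta''(u)\le1$. The convex function $\zeta'(s)-s$ is thus non-increasing on $[0,u]$ and vanishes at $u$. By analyticity, $u$ is its least zero unless $\zeta'(s)\equiv s$.

In that remaining case $\xi''\ge1$ everywhere. Replace $\Lambda$ by $\min(\Lambda,1-\epsilon)$. The term at $0$ and the integral over $[0,u]$ together change $\mathcal P_\xi$ by $-\frac\epsilon2(\xi-\zeta)'(u)+O(\epsilon^2)$. The integral over $[u,1]$ increases by at most $O(\epsilon^2)$. This contradicts the minimality of $\Lambda$. ∎

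**Lemma 11.** *Let $J^0$ and $J'$ be independent families of Gaussian tensors. Let $H^0$ and $H'$ be fields built from them respectively, with mixtures $\zeta$ and $\xi-\zeta\ne0$. Let $n=n(J^0,J')$ be a selection for $H^0+H'$, and put $\bar n=\mathbb E[n\mid J^0]$.*

*Then $\zeta'$ has a least fixed point $u_*\in[0,1]$. For every $\eta>0$, w.h.p. $\bar n$ is within $\eta$ of the convex hull of*

$$\mathcal M_\eta=\Big\{x:\ \|x\|^2=u_*,\ \ H^0(x)\ge\max_{\|x'\|^2=u_*}H^0(x')-\eta\Big\}.$$

*In particular, $\mathbb E\|\bar n\|^2\le u_*+o(1)$.*

*Proof.* Take $k$ and $\delta$ from Lemma 9 for a small $\eta'$. Call $k$ unit vectors a *clique* if all their mutual inner products are within $\delta$ of one $u\in[0,1]$.

A set of unit vectors whose mutual inner products are all below $-\delta$ has at most $1+1/\delta$ elements. By Ramsey's theorem, there is therefore an $N_0$, independent of $m$, such that any $N_0$ unit vectors contain a clique.

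Let $n^j=n(J^0,J_j')$ for independent copies $J_1',\dots,J_N'$ of $J'$, with $N$ fixed. Removing cliques one at a time, we partition all but at most $N_0$ of these vectors into cliques.

W.h.p., Lemma 9 holds for every $k$-subset of the copies, and $H^j(n^j)\ge e(\xi)-\eta'$ for every $j$. By (8) and concentration on a finite grid of radii, w.h.p. also $H^0(x)\le I(\|x\|^2)+\eta'$ throughout the ball. The mean $\bar x$ of any clique, with parameter $u$, then satisfies

$$e(\xi)-2\eta'\le H^0(\bar x)+B(u)\le I(\|\bar x\|^2)+B(u)+\eta',\qquad\big|\|\bar x\|^2-u\big|\le\eta'.$$

Let $\eta'\downarrow0$. By compactness, $I+B$ attains the value $e(\xi)$. Lemma 10 shows that it does so only at $u_*$, which therefore exists. It follows that $u\to u_*$ and $H^0(\bar x)\to I(u_*)$, uniformly over cliques, as $\eta'\downarrow0$. By (8), for small enough $\eta'$ every clique mean is w.h.p. within $\eta/3$ of $\mathcal M_\eta$.

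The mean $\hat x$ of all $N$ vectors is within $2N_0/N$ of a convex combination of clique means. The $n^j$ are conditionally i.i.d. given $J^0$, so $\mathbb E\|\hat x-\bar n\|^2\le1/N$. Since $N$ is arbitrary, the claim follows. ∎

### C.2 Analytic continuation

Let $J=(J_\alpha)_{\alpha\in\mathcal A}$ be a countable family of independent Gaussian tensors, of degrees $p_\alpha$. Consider two normalised fields

$$H_i(x)=m^{-1/2}\sum_\alpha w_{i,\alpha}\langle J_\alpha,x^{\otimes p_\alpha}\rangle,\qquad i=1,2.$$

A square integrable function of $J$ has an orthogonal expansion $n=\sum_\nu n_\nu$ over finitely supported multi-indices $\nu$. The component $n_\nu$ lies in the Wiener chaos of order $\nu_\alpha$ of each $J_\alpha$.

Iterate the following equation from $c=0$, as a formal power series in $\theta$:

$$c=\sum_\alpha p_\alpha\theta_\alpha c^{\,p_\alpha-1}.\tag{13}$$

The coefficients are non-negative, increase, and stabilise. Call the limit $\mathcal T(\theta)=\sum_\nu\mathcal T_\nu\theta^\nu$. For $\theta\ge0$, monotone convergence shows that $\mathcal T(\theta)$ is the least solution of (13) in $[0,\infty]$. For signed $\theta$ with $\mathcal T(|\theta|)<\infty$, dominated convergence shows that $\mathcal T(\theta)$ solves (13). Products of weight sequences below are taken entrywise.

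**Lemma 12.** *Let $n(J)$ and $\tilde n(J)$ be selections for $H_1$ and $H_2$. For every $\nu$,*

$$\mathbb E\,n_\nu^\top\tilde n_\nu\to\mathcal T_\nu\,(w_1w_2)^\nu.$$

*Proof.* Fix a finite set $F\subset\mathcal A$. Suppose first that either $w_1=w_2$, or $w_{1,\alpha}w_{2,\alpha}\ne0$ on $F$. Choose small numbers $t_{i,\alpha}$, vanishing off $F$, such that

$$w_{1,\alpha}t_{1,\alpha}=w_{2,\alpha}t_{2,\alpha}.$$

In either case the products $(t_{1,\alpha}t_{2,\alpha})_{\alpha\in F}$ can be made to range over a non-empty open box. With independent copies $J^0,J_1',J_2'$ of $J$, put

$$J^{(i)}_\alpha=t_{i,\alpha}J^0_\alpha+\sqrt{1-t_{i,\alpha}^2}\,J'_{i,\alpha}.$$

The fields $H_1(J^{(1)})$ and $H_2(J^{(2)})$ then have the *same* shared part $H^0$. Its mixture is $\zeta(s)=\sum_\alpha\theta_\alpha s^{p_\alpha}$, where $\theta=w_1w_2t_1t_2\geq0$. The least fixed point of $\zeta'$ is $u_*=\mathcal T(\theta)$.

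We claim that $\mathcal M_\eta$ shrinks to one point $x_*$. If $\zeta'(0)=0$, then $u_*=0$ and $x_*=0$. Otherwise, note that a Gaussian tensor of fixed degree has injective norm $O(\sqrt m)$ w.h.p. For a small enough box, we therefore have $\zeta''(1)\le\frac12$ and, w.h.p., $\|\nabla^2H^0\|\le\frac1{10}$ on the unit ball. The first bound gives $u_*\le2\zeta'(0)$. The vector $g=\nabla H^0(0)$ satisfies $\|g\|^2\to\zeta'(0)$, so w.h.p. $\|g\|\ge0.7\sqrt{u_*}$.

Let $x_*$ maximise $H^0$ on the sphere of squared radius $u_*$, and write $\nabla H^0(x_*)=\gamma x_*$. Comparing $x_*$ with $\sqrt{u_*}\,g/\|g\|$ gives $g^\top x_*\ge\|g\|\sqrt{u_*}-u_*/10$. Hence

$$\gamma u_*\ge g^\top x_*-u_*/10\ge u_*/2.$$

For $x$ on the same sphere, Taylor's theorem now gives

$$H^0(x)\le H^0(x_*)-\Big(\frac\gamma2-\frac1{20}\Big)\|x-x_*\|^2\le H^0(x_*)-\frac15\|x-x_*\|^2.$$

So $\mathcal M_\eta$ lies within $\sqrt{5\eta}$ of $x_*$, as claimed.

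By Lemma 11, the conditional means of $n(J^{(1)})$ and $\tilde n(J^{(2)})$ given $J^0$ both approach $x_*$ in $L^2$. The two vectors are conditionally independent. Mehler's formula therefore yields

$$\sum_{\operatorname{supp}\nu\subset F}(t_1t_2)^\nu\,\mathbb E\,n_\nu^\top\tilde n_\nu=\mathbb E\,n(J^{(1)})^\top\tilde n(J^{(2)})\ \longrightarrow\ u_*=\mathcal T(w_1w_2t_1t_2).$$

By Cauchy–Schwarz, $\sum_\nu|\mathbb E\,n_\nu^\top\tilde n_\nu|\le1$. Any subsequential limit of these coefficients thus defines an analytic function on the open unit polydisc. It agrees with the right side on an open real box, so the coefficients agree. This proves the lemma in the two cases considered.

It remains to treat a $\nu$ whose support contains some $\alpha$ with, say, $w_{1,\alpha}=0$. The case $w_1=w_2$, applied with $\tilde n=n$, gives $\mathbb E\|n_\nu\|^2\to0$. Cauchy–Schwarz finishes the proof. ∎

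**Proof of Theorem 7.** Normalise so that $\tau_1=\tau_2=1$. Use two tensors of each degree, indexed by $\mathcal A=\mathcal A_2\cup\mathcal A'$.

- For $\alpha\in\mathcal A_2$ of degree $p$, put $w_{2,\alpha}=\sqrt{\xi_{22,p}}$ and $w_{1,\alpha}=\xi_{12,p}/\sqrt{\xi_{22,p}}$.
- For $\alpha\in\mathcal A'$ of degree $p$, put $w_{2,\alpha}=0$ and $w_{1,\alpha}=(\xi_{11,p}-\xi_{12,p}^2/\xi_{22,p})^{1/2}$.

This realises the joint law of the two fields. Let $\mathcal G$ be generated by the tensors in $\mathcal A_2$. Then $H_2$ is $\mathcal G$-measurable. By (6), the part of $H_1$ built from $\mathcal A'$ is non-zero.

*Step 1: the fixed point.* Lemma 12 and Fatou's lemma give $\mathcal T(w_i^2)\le1$. Thus $q_i=\mathcal T(w_i^2)$ exists. Put $\bar q=\sqrt{q_1q_2}$. By Cauchy–Schwarz, $\mathcal T(|w_1w_2|)\le\bar q$. So $c=\mathcal T(w_1w_2)$ is a fixed point of $\xi_{12}'$ in $[-\bar q,\bar q]$.

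If $\bar q=0$, uniqueness is trivial. Otherwise $\xi_{ii}'(0)>0$, and $\xi_{ii}''(q_i)\le1$ because $q_i$ is the least fixed point. Cauchy–Schwarz on the coefficients shows that $\xi_{12}'$ maps $[-\bar q,\bar q]$ into itself, and that

$$|\xi_{12}''(s)|\le\sum_pp(p-1)\sqrt{\xi_{11,p}\xi_{22,p}}\,|s|^{p-2}\le1\qquad\text{for }|s|\le\bar q.$$

The last inequality is strict for $|s|<\bar q$. This is clear if a term with $p\ge3$ is present. Otherwise it follows from $2\xi_{ii,2}\,q_i\le q_i-\xi_{ii}'(0)<q_i$. The map therefore strictly decreases distances on a compact interval. Its fixed point is unique and attracts the interval.

*Step 2: the mean overlap.* Let $n(J)$ be any selection for $H_1$, and let $v$ be any $\mathcal G$-measurable selection for $H_2$. In this step, sums run over $\nu$ supported in $\mathcal A_2$. Lemma 11 gives

$$\sum_\nu\mathbb E\|n_\nu\|^2=\mathbb E\big\|\mathbb E[n\mid\mathcal G]\big\|^2\le\sum_\nu\mathcal T_\nu(w_1^2)^\nu+o(1).$$

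By Lemma 12, each term on the left converges to the corresponding term on the right. All terms are non-negative. So for every $\epsilon>0$, the terms outside some finite set of multi-indices eventually sum to less than $\epsilon$. By Cauchy–Schwarz we may pass to the limit term by term:

$$\mathbb E\,n^\top v=\sum_\nu\mathbb E\,n_\nu^\top v_\nu\to\mathcal T(w_1w_2)=c.\tag{14}$$

*Step 3: near-maximisers have small entropy.* Let $\epsilon_m\to0$, and put

$$\mathcal K=\{v\in\mathbb S:\ H_2(v)\ge\max_{\mathbb S}H_2-\epsilon_m\}.$$

Take an independent $g\sim\mathcal N(0,\mathsf I/m)$ and $h>0$. The field $H_2(v)+hg^\top v$ has mixture $\xi_{22}(s)+h^2s$. Testing (2) with the minimiser for $\xi_{22}$ shows that its expected maximum is at most $e(\xi_{22})+h^2/2+o(1)$. Hence

$$h\,\mathbb E\max_{v\in\mathcal K}g^\top v\le h^2/2+o(1).$$

Since $h$ is arbitrary, $\mathbb E\max_{\mathcal K}g^\top v\to0$. Let $\mathcal N$ be a maximal $(\eta/2)$-separated subset of $\mathcal K$, chosen $\mathcal G$-measurably. Sudakov's inequality gives $\log|\mathcal N|=o_{\mathbb P}(m)$.

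*Step 4: uniformity.* Suppose (7) fails. By Borell–TIS, along a subsequence it fails for one of the two constraints $n_1^\top n_2\ge c+\eta$ and $n_1^\top n_2\le c-\eta$. We treat the first, as the second is identical.

There is then a sequence $\epsilon_m\to0$ such that, w.h.p., some pair of $\epsilon_m$-near-maximisers has inner product at least $c+\eta$. For $v\in\mathcal N$, put

$$M_v=\max\{H_1(n):\ n\in\mathbb S,\ n^\top v\ge c+\eta/2\}.$$

Since $\mathcal N$ is an $(\eta/2)$-net of $\mathcal K$, we have $\max_{v\in\mathcal N}M_v\ge e(\xi_{11})-o_{\mathbb P}(1)$. Apply Borell–TIS conditionally on $\mathcal G$, and take a union bound using Step 3. This gives

$$\max_{v\in\mathcal N}\big|M_v-\mathbb E[M_v\mid\mathcal G]\big|\to0\quad\text{in probability}.$$

Let $\hat v\in\mathcal N$ maximise $\mathbb E[M_v\mid\mathcal G]$, and let $\hat n$ attain $M_{\hat v}$. Then $\hat v$ is a $\mathcal G$-measurable selection for $H_2$, and $\hat n$ is a selection for $H_1$. But $\hat n^\top\hat v\ge c+\eta/2$ always. This contradicts (14), which holds equally along subsequences. ∎

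### C.3 From the likelihood to Gaussian fields

Define the rescaled fluctuation of the objective,

$$\hat H_i(\phi)=\frac1{\sqrt{md}}\sum_{a=1}^d\big[\mathbb E\,\ell(\|\phi\|Z;Y_i)-\ell(V_a^\top\phi;y_{ia})\big].$$

Let $H_1,H_2$ be Gaussian fields with the covariances (4), without normalisation.

**Lemma 13.** *Suppose Assumptions 1–3 hold.*

**(13A)** *For each $\bar r>0$ there is a constant $C$ such that, for $0<\delta\le\bar r$ and $d\geq m$,*

$$\mathbb E\sup_{\|\phi\|,\|\phi'\|\le\bar r,\ \|\phi-\phi'\|\le\delta}|\hat H_i(\phi)-\hat H_i(\phi')|\le C\delta\log(3\bar r/\delta).$$

**(13B)** *For any deterministic non-empty sets $\mathcal S\subset\mathbb S\times\mathbb S$, in probability,*

$$\sup_{\mathcal S}\big(\hat H_1(r_1n_1)+\hat H_2(r_2n_2)\big)-\mathbb E\sup_{\mathcal S}\big(H_1(n_1)+H_2(n_2)\big)\to0.$$

*Proof.* By Assumption 3,

$$|\ell(V^\top\phi;Y)-\ell(V^\top\phi';Y)|\le K\big(1+|V^\top\phi|+|V^\top\phi'|+|Y|\big)\,|V^\top(\phi-\phi')|.$$

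The right side is a product of sub-Gaussian variables, so its sub-exponential norm is at most $C\|\phi-\phi'\|$. For $t\ge1$ and $d\ge m$, Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) gives

$$\mathbb P\big(|\hat H_i(\phi)-\hat H_i(\phi')|>Ct\|\phi-\phi'\|\big)\le2e^{-mt}.$$

The ball has $\delta$-nets of size $(3\bar r/\delta)^m$. Chaining over dyadic scales proves (13A).

For (13B), replace $\mathcal S$ by a $\delta$-net $\mathcal N\subset\mathcal S$ of size at most $(C/\delta)^{2m}$. By (13A) and (8), the error tends to zero with $\delta$, uniformly in $m$. For $\mathbf n=(n_1,n_2)$, write

$$\hat H_1(r_1n_1)+\hat H_2(r_2n_2)=(md)^{-1/2}\sum_aW_a(\mathbf n).$$

The vectors $W_a$ are i.i.d. and centred, and their coordinates are uniformly sub-exponential. Fix $b>0$, put $\epsilon=b\sqrt{m/d}$, and define

$$F=\frac1{bm}\log\sum_{\mathbf n\in\mathcal N}\exp\Big(\epsilon\sum_aW_a(\mathbf n)\Big).$$

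This is within $2\log(C/\delta)/b$ of the maximum over $\mathcal N$.

Replace the $W_a$ one at a time by Gaussian vectors with the same covariance. Adding one vector $W$ to the exponent changes $bmF$ by $\log\langle e^{\epsilon W}\rangle$. Here $\langle\cdot\rangle$ is an average over $\mathcal N$ with weights independent of $W$. Taylor's theorem gives

$$\log\langle e^{\epsilon W}\rangle=\epsilon\langle W\rangle+\frac{\epsilon^2}2\big(\langle W^2\rangle-\langle W\rangle^2\big)+\text{remainder}.$$

The expectations of the first two terms depend only on the covariance of $W$. The remainder involves a third cumulant under a tilted average. Using $\langle e^{tW}\rangle^{-1}\le\langle e^{-tW}\rangle$, it is at most

$$C\epsilon^3\,\langle|W|^3e^{\epsilon|W|}\rangle\,\langle e^{\epsilon|W|}\rangle.$$

For small $\epsilon$ this has expectation $O(\epsilon^3)$, by the Cauchy–Schwarz and Jensen inequalities. The total change in $\mathbb EF$ is therefore

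$$O\big(d\epsilon^3/(bm)\big)=O\big(b^2\sqrt{m/d}\big)\to0.$$

Also $|\log\langle e^{\epsilon W}\rangle|\le\epsilon\langle|W|e^{\epsilon|W|}\rangle$. The Efron–Stein inequality then gives $\operatorname{Var}F=O\big(d\epsilon^2/(bm)^2\big)=O(1/m)$.

By the Hermite expansion, the Gaussian process obtained is $H_1(n_1)+H_2(n_2)$ plus an independent centred variable that does not depend on $\mathbf n$. That variable comes from degree $0$ and does not affect the expected supremum. Let $m\to\infty$, then $b\to\infty$, then $\delta\to0$. ∎

**Proof of Theorem 3.** We first check the hypotheses of Theorem 7. We have $\ell_{i,p}=a_{i,p}-b_{i,p}Y_i$, where $b_{i,p}$ is the $p$th Hermite coefficient of $R(r_i\,\cdot)$ and $a_{i,p}$ is a constant. Since $R$ is not constant, for each $i$ some $b_{i,p}$ with $p\ge1$ is non-zero. By Assumption 2, the variables $1,Y_1,Y_2$ are linearly independent. So both mixtures are non-zero, and some $\ell_{1,p}$ is not a multiple of $\ell_{2,p}$. This is (6).

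The penalty and the expected loss are constant on spheres. Hence

$$\hat H_i(\psi_i)\ge\max_{n\in\mathbb S}\hat H_i(\|\psi_i\|n)-o_{\mathbb P}(1).$$

By Assumption 4 and (13A), the direction $\hat n_i=\psi_i/\|\psi_i\|$ maximises $n\mapsto\hat H_i(r_in)$ up to $o_{\mathbb P}(1)$. Applying (13B) to $\mathcal S=\mathbb S\times\mathbb S$ gives

$$\hat H_1(r_1\hat n_1)+\hat H_2(r_2\hat n_2)\to e(\xi_{11})+e(\xi_{22})\quad\text{in probability}.$$

Now apply (13B) to $\mathcal S=\{|n_1^\top n_2-c|\ge\eta\}$. By (7), the supremum over this set is w.h.p. smaller by a fixed positive amount. Thus $\hat n_1^\top\hat n_2\to c$, and $\psi_1^\top\psi_2\to r_1r_2c$. By (4), the substitution $\Psi_{12}=r_1r_2c$ turns $c=\tau_1\tau_2\xi_{12}'(c)$ into (5). ∎

**Lemma 14.** *Suppose Assumptions 1–3 hold and $\ell(z;y)\ge-K(1+y^2)$. Let $\Omega_i$ be a fixed continuous function on $[0,\infty)$ that tends to infinity. If $\Omega_i(r)+\mathbb E\,\ell(rZ;Y_i)$ has a unique minimiser $r_i>0$, then Assumption 4 holds.*

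*Proof.* Comparing $L_i(\psi_i)$ with $L_i(0)$ shows that w.h.p. $\psi_i$ lies in a fixed ball. By (13A), $L_i$ differs from its expectation by $O_{\mathbb P}(\sqrt{m/d})$ uniformly on that ball. The expectation is a continuous function of the radius with a unique minimiser. ∎

## D Examples

### D.1 The three cases of Theorem 4

**Proof of Theorem 4.** By (4), $\lambda^2/\bar\lambda^2=1/(\tau^2\xi'(1))$.

*Cases (4A) and (4C).* The function $s\xi''(s)-\xi'(s)$ starts at $-\xi'(0)<0$. In the chaotic case it is strictly increasing and positive near $1$, so $\tilde q$ exists and is unique.

In (4A), put $\tilde q=1$ and $\Lambda\equiv\xi'(1)^{-1/2}$. In (4C), put $\Lambda(s)=\xi''(\max(s,\tilde q))^{-1/2}$. In both cases $\Lambda\in\mathcal C$. With $t=\Lambda(0)$, we have

$$t^2\xi'(\tilde q)=\tilde q,\qquad t^2\xi''\le1\ \text{ on }[0,\tilde q],\qquad\Lambda^2\xi''=1\ \text{ on }(\tilde q,1).$$

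Let $\tilde\Lambda\in\mathcal C$ and $\Delta=\tilde\Lambda-\Lambda$. On $[0,\tilde q)$ we have $\Delta\le\Delta(0)$. Convexity of $x\mapsto1/x$ gives

$$2\big(\mathcal P_\xi(\tilde\Lambda)-\mathcal P_\xi(\Lambda)\big)\ge\xi'(0)\Delta(0)+\int_0^{\tilde q}(\xi''-t^{-2})\Delta\ \ge\ \Delta(0)\big(\xi'(\tilde q)-\tilde q\,t^{-2}\big)=0.$$

So $\Lambda$ is the minimiser and $\tau=t$. The analytic function $\tau^2\xi'(s)-s$ is positive at $0$, non-increasing on $[0,\tilde q]$, and zero at $\tilde q$. Hence $q=\tilde q$. This proves (4A) and (4C).

*Case (4B).* If $q=1$, then $\tau^2\xi''(1)\le1=\tau^2\xi'(1)$, because $q$ is the least fixed point. That is the ordered case, so here $q<1$.

Comparing the minimiser $\Lambda$ with $\Lambda+\epsilon$ gives $\xi'(1)\ge\int_0^1\Lambda^{-2}\ge\tau^{-2}$. Equality throughout would force $\Lambda\equiv\tau$. The variation used for (12) would then give $\tau^2\xi''(1)\le1=\tau^2\xi'(1)$, which is again the ordered case. Hence $\tau^2\xi'(1)>1$, that is, $\lambda<\bar\lambda$. ∎

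### D.2 Gaussian $A(\eta)=\eta^2/2$, ReLU $R$

**Proof of Corollary 6.** Here $\ell(z;y)=z_+^2/2-yz_+\ge-y^2/2$. Assumptions 2 and 3 hold, and

$$\Omega_i(r)+\mathbb E\,\ell(rZ;Y_i)=\frac{\beta r^2}2-\frac{\mu_ir}{\sqrt{2\pi}},\qquad\mu_i=\frac{\mu_v\|X_i\|}{\sqrt{2\pi}}.$$

Lemma 14 gives the stated $r_i$. It follows that $\mu_i=\sqrt{2\pi}\,\beta r_i$ and $C_{ii}=2\pi^2\beta^2r_i^2$.

At variances $r^2$ and correlation $s$, the arc-cosine kernels and the cross term are

$$\kappa_{\rho,\rho}=\frac{\pi-\arccos s}{2\pi},\qquad\kappa_{\sigma,\sigma}=r^2\,\frac{\sqrt{1-s^2}+s(\pi-\arccos s)}{2\pi},\qquad\kappa_{\sigma,\rho}=\frac{r(1+s)}{2\sqrt{2\pi}}.$$

Substituting into (1) and (4) gives $\xi_{ii}'=r_i^4f$. Moreover $f(0)=\pi^2\beta^2/2-\beta+1/(2\pi)>0$.

Write $w=\sqrt{1-s^2}$. Then $f'=\pi\beta^2h$, where

$$h(s)=\frac1w+a\arcsin s-b,\qquad a=\frac1{2\pi^2\beta^2}\le\frac14,\qquad b=\frac{\beta-1/4}{\pi\beta^2}\le\frac13.$$

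Since $h(1)=\infty$, the input is chaotic. On $[0,1)$ we have

$$h\ge\frac2{3w},\qquad h''\ge\frac{1+2s^2}{w^5},\qquad0\le h'=\frac{s+aw^2}{w^3}\le\frac{1+s}{2w^3}.$$

Using $(1+s)^2\le\frac32(1+2s^2)$, we obtain

$$3h'^2\le\frac98\cdot\frac{1+2s^2}{w^6}<\frac43\cdot\frac{1+2s^2}{w^6}\le2hh''.$$

This says that $h^{-1/2}$ is concave. Case (4C) applies, and gives $qf'(q)=f(q)$ and $\lambda_i^2=\xi_{ii}''(q)/r_i^4=f'(q)$. ∎

### D.3 Behaviour near the diagonal

Take ReLU inputs of equal norm, and write $\Psi_{12}=r^2c$. Equation (5) becomes

$$\tau^2\xi'(c)-c=\tau^2r^2\,(C_{11}-C_{12})\,\frac{\pi-\arccos c}{2\pi},\qquad|c|\le q.$$

By Corollary 6, the left side is non-negative on $[-q,q]$ and vanishes only at $q$, where it has a double zero. As $X_2\to X_1$, the difference $C_{11}-C_{12}$ is of order $\|X_1-X_2\|^2$. Therefore

$$\Psi_{11}=r^2,\qquad qr^2-\Psi_{12}\asymp\|X_1-X_2\|.$$

The kernel of the exact ReLU estimator thus has a jump of size $(1-q)r^2$ on the diagonal. Beneath the jump it has the linear cusp of a Laplace kernel.
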